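\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Sol}{\mathrm{Sol}(A,F,C)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xd}{x^\dagger}

\begin{document}

\title{An averaging proof of strong convergence of the regularized neural
network for monotone general variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Anh, Hai and Manh,
according to which the Tikhonov regularized neural network for a monotone
general variational inequality in a Hilbert space converges strongly to a
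solution. The original proof constructs the path of regularized solutions,
proves that it converges, differentiates it, and shows that the trajectory
follows it. We do not use this path at all. One inequality, averaged against
one weight, bounds the error in terms of the mean of the trajectory and also
shows that this mean asymptotically solves the problem. The same argument
covers the explicit discretization. It needs no weak continuity of the
nonlinear operator and allows a larger class of regularization parameters.

\medskip
\noindent\textbf{Keywords} General variational inequality $\cdot$ Monotone
couple $\cdot$ Regularized neural network $\cdot$ Weighted mean $\cdot$
Strong convergence

\smallskip
\noindent\textbf{Mathematics Subject Classification} 47J20 $\cdot$ 47H05
$\cdot$ 49J40
\end{abstract}

\section{Introduction and Preliminaries}

Let $C$ be a nonempty closed convex subset of a real Hilbert space
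$(H,\ip{\cdot}{\cdot})$, and let $P$ be the metric projection onto $C$. Two
operators $A,F:H\to H$ define the general variational inequality
\begin{equation}\label{GVI}
\text{find } x^*\in H \text{ with } Fx^*\in C \text{ and }
\ip{Ax^*}{c-Fx^*}\ge 0\quad\forall c\in C. \tag{GVI}
\end{equation}
We write $\Sol$ for the set of its solutions. The couple $(A,F)$ is called
\emph{monotone} if
\[
\ip{Ax-Az}{Fx-Fz}\ge0\quad\forall x,z\in H.
\]

Problem \eqref{GVI} goes back to Noor \cite{Noor}. Anh and Hai \cite{AH}
studied regularized dynamics for the case $A=I$, the inverse variational
inequality. Anh, Hai and Manh \cite{AHM} then introduced the regularized
neural network
\begin{equation}\label{NN}
\dot x(t)=P\big(F_{\alpha(t)}x(t)-\mu(t)Ax(t)\big)-F_{\alpha(t)}x(t),
\qquad x(0)=x_0\in H,
\end{equation}
where $F_\alpha:=F+\alpha I$. Their main result \cite[Theorem 3.2]{AHM} is the
strong convergence of $x(t)$ to a distinguished solution $\xd$, and
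\cite[Theorem 4.1]{AHM} is its counterpart for the explicit Euler scheme.
The proof rests on the solution $x_\alpha$ of the problem with $F_\alpha$ in
place of $F$. The existence of $x_\alpha$ is derived from a theorem of He and
Dong \cite{HD}. Next, $x_\alpha$ is shown to be bounded, to converge to $\xd$,
and to be locally Lipschitz in $\alpha$. Finally, $x_{\alpha(t)}$ is
differentiated almost everywhere and a nonlinear differential inequality for
its distance to $x(t)$ is solved.

For the flow $0\in\dot x+Tx+\alpha(t)x$ with a fixed maximal monotone operator
$T$, another route is known. Cominetti, Peypouquet and Sorin \cite{CPS} proved
strong convergence for $\alpha$ of bounded variation, and Bo\c t and Nguyen
\cite[Theorem 2.7]{BN} also treated the condition $\dot\alpha/\alpha\to0$ when
$T$ is continuous. There one compares $x(t)$ directly with the least-norm zero
of $T$, and a second estimate, showing that $\dot x(t)\to0$, identifies the
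weak cluster points of $x(t)$. That estimate does not transfer directly to
\eqref{NN}, whose right-hand side involves an unbounded and merely continuous
function $\mu$.

In this paper, we show that neither the path $x_\alpha$ nor the decay of the
velocity is needed. Direct comparison with $\xd$ gives, in a suitable norm,
\[
\|x(t)-\xd\|_A^2\le\|\xd\|_A^2-\|\bar x(t)\|_A^2+o(1),
\]
where $\bar x(t)$ is a weighted mean of the trajectory. So it suffices to
identify the weak cluster points of the \emph{mean}. This is easy, because the
mean of the derivative of any bounded function tends to zero. The idea of
applying Minty's argument \cite{Minty} to means comes from the ergodic theorem
of Baillon and Br\'ezis \cite{BB}; see also \cite[Section 5]{PS}. The
comparison with $\xd$ follows \cite{CPS,BN}, and the energy $\ip{Ax}{x}$ is
that of \cite{AHM}. Our contribution is to combine them so that the ergodic
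argument yields strong convergence of the trajectory itself.

The rest of this section collects elementary facts on means. Section 2
describes the solution set. The main theorem is proved in Section 3 and its
discrete version in Section 4. Section 5 contains two examples concerning the
hypotheses.

We use only textbook facts about Hilbert spaces, among them the inequality
\begin{equation}\label{proj}
\ip{v-Pv}{c-Pv}\le0\quad\forall v\in H,\ c\in C.
\end{equation}
Recall also that a mean with respect to a probability measure preserves
inequalities and membership in closed convex sets, commutes with continuous
affine maps, and satisfies Jensen's inequality. In the next two lemmas, $u$
takes values in $H$ or in $\mathbb R$.

\begin{lemma}\label{mean}
Let $\alpha:[0,\infty)\to(0,\infty)$ be continuously differentiable, with
$\alpha\to0$, $\dot\alpha/\alpha\to0$ and $\int_0^\infty\alpha=\infty$. For
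locally integrable $u$ and $t>0$, put
\[
w(t):=\exp\int_0^t\alpha(s)\,ds,\qquad
M_t[u]:=\frac1{w(t)-1}\int_0^t\dot w(s)u(s)\,ds .
\]
Then $M_t$ is a mean, and as $t\to\infty$:
\begin{itemize}
\item[\rm(a)] $M_t[u]\to0$ if $u(t)\to0$;
\item[\rm(b)] $M_t[\dot u]\to0$ if $u$ is bounded and locally absolutely
continuous.
\end{itemize}
\end{lemma}

\begin{proof}
The measure $\dot w(s)\,ds/(w(t)-1)$ on $[0,t]$ is a probability measure. Since
$w(t)\to\infty$, the mass it gives to any fixed bounded interval tends to zero,
together with its density there. This proves (a). As $\dot w=\alpha w$ and
$\ddot w=(\alpha+\dot\alpha/\alpha)\dot w$, integration by parts gives
\begin{equation}\label{parts}
M_t[\dot u]=\frac{\alpha(t)w(t)u(t)-\alpha(0)u(0)}{w(t)-1}
-M_t\Big[\Big(\alpha+\frac{\dot\alpha}{\alpha}\Big)u\Big],
\end{equation}
and (b) follows from (a).
\end{proof}

The discrete analogue is needed only in Section 4.

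\begin{lemma}\label{dmean}
Let $\alpha_k,h_k>0$ and $\theta_k:=h_k\alpha_k<1$, with $\alpha_k\to0$,
$(\alpha_k-\alpha_{k+1})/\theta_k\to0$ and $\sum_k\theta_k=\infty$. Put
$w_0:=1$ and
\[
w_{k+1}:=\frac{w_k}{1-\theta_k},\qquad
M_n[u]:=\frac1{w_n-1}\sum_{k=0}^{n-1}(w_{k+1}-w_k)u_k,\qquad
Du_k:=\frac{u_{k+1}-u_k}{h_k}.
\]
Then $M_n$ is a mean for $n\ge1$, and as $n\to\infty$:
\begin{itemize}
\item[\rm(a)] $M_n[u]\to0$ if $u_k\to0$;
\item[\rm(b)] $M_n[Du]\to0$ if $\{u_k\}$ is bounded.
\end{itemize}
\end{lemma}

\begin{proof}
The weights are positive with sum $1$, and
$w_n\ge\exp\sum_{k<n}\theta_k\to\infty$, which gives (a). Since
$w_{k+1}-w_k=\theta_kw_{k+1}$, we have
\[
(w_{k+1}-w_k)Du_k=\alpha_{k+1}w_{k+1}u_{k+1}-\alpha_kw_ku_k
+(w_{k+1}-w_k)v_k,
\]
where $v_k:=\frac{\alpha_k-\alpha_{k+1}}{\theta_k}u_{k+1}-\alpha_ku_k\to0$.
Hence $M_n[Du]=\frac{\alpha_nw_nu_n-\alpha_0u_0}{w_n-1}+M_n[v]\to0$.
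\end{proof}

\section{Monotone general variational inequalities}

The following conditions are in force in Sections 2--4.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[\textbf{(A1)}] $A$ is bounded, linear and self-adjoint, with
$\ip{Ax}{x}\ge\lambda\|x\|^2$ for some $\lambda>0$ and all $x\in H$, and $F$ is
$L_F$-Lipschitz continuous;
\item[\textbf{(A2)}] $(A,F)$ is a monotone couple;
\item[\textbf{(A3)}] $\Sol\neq\emptyset$.
\end{itemize}
\end{assumption}

By (A1), $\ip{u}{v}_A:=\ip{Au}{v}$ is an inner product whose norm
$\|\cdot\|_A$ is equivalent to $\|\cdot\|$. For $(z,c)\in H\times C$, define
\begin{align}
g_{z,c}(x,y)&:=\ip{x-z}{Fz-y}_A+\ip{x}{y-c}_A\label{g1}\\
&\phantom{:}=\ip{x-z}{Fz-c}_A+\ip{z}{y-c}_A.\label{g2}
\end{align}
The second form shows that $g_{z,c}$ is continuous and \emph{affine} in
$(x,y)$. The next lemma is a variant of \cite[Lemma 1.1(b)]{AHM} in which the
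value of $F$ is a separate variable. This change is what permits averaging.

\begin{lemma}\label{minty}
A pair $(p,q)\in H\times C$ satisfies $g_{z,c}(p,q)\le0$ for all
$(z,c)\in H\times C$ if and only if $p\in\Sol$ and $q=Fp$.
\end{lemma}

\begin{proof}
If $p$ is a solution, both terms of \eqref{g1} are nonpositive at $(p,Fp)$.
Conversely, let $v:=Fp-q$. Taking $c=q$ and $z=p-sv$ with $s>0$ in \eqref{g1}
gives $\ip{v}{F(p-sv)-q}_A\le0$. Letting $s\to0$, we get $v=0$, so
$Fp=q\in C$. The choice $z=p$ now gives \eqref{GVI}.
\end{proof}

Thus $\{(p,Fp):p\in\Sol\}$ is convex, and hence so is $\Sol$. The latter set
is closed, because $A$ and $F$ are continuous. Therefore it has a unique
element of least $\|\cdot\|_A$-norm. We denote it by $\xd$. Among solutions it
is characterized by
\[
\ip{\xd}{Ap-A\xd}\ge0\quad\forall p\in\Sol .
\]
With $u^\dagger=A\xd$, this reads $\ip{A^{-1}u^\dagger}{v-u^\dagger}\ge0$ for
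all $v\in A(\Sol)$, which is the bilevel variational inequality defining $\xd$
in \cite{AHM}.

\begin{lemma}\label{liminf}
Let $\{(p_n,q_n)\}\subset H\times C$ be bounded, and suppose that
$\limsup_n g_{z,c}(p_n,q_n)\le0$ for each $(z,c)\in H\times C$. Then
$\liminf_n\|p_n\|_A\ge\|\xd\|_A$.
\end{lemma}

\begin{proof}
Pass to a subsequence that realizes the lower limit and converges weakly to
some $(p,q)$. Since $C$ is weakly closed and each $g_{z,c}$ is weakly
continuous, Lemma \ref{minty} gives $p\in\Sol$. Hence
$\|\xd\|_A\le\|p\|_A\le\lim_n\|p_n\|_A$.
\end{proof}

\section{Regularized neural network}

All that we need to know about the right-hand side of \eqref{NN} is the
following inequality. It comes from the projection computation in the proof of
\cite[Theorem 3.2]{AHM}, with an arbitrary pair $(z,c)$ in place of
$(x_\alpha,F_\alpha x_\alpha)$.

\begin{lemma}\label{key}
Let $x\in H$, $0<\alpha\le1$, $\mu>0$, $y:=P(F_\alpha x-\mu Ax)$ and
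$d:=y-F_\alpha x$. For all $(z,c)\in H\times C$,
\begin{equation}\label{k1}
2\ip{x-z}{d}_A+\frac{\|d\|^2}{\mu}+2g_{z,c}(x,y)
\le\frac{\|F_\alpha x-c\|^2}{\mu}-2\alpha\ip{x-z}{x}_A .
\end{equation}
In particular, there is a constant $K>0$, independent of $x,\alpha,\mu$, such
that
\begin{equation}\label{k2}
2\ip{x-\xd}{d}_A+\frac{\|d\|^2}{\mu}+\alpha\|x-\xd\|_A^2\le\alpha b,
\quad
b:=\|\xd\|_A^2-\|x\|_A^2+\frac{K}{\alpha\mu}\big(1+\|x\|_A^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $d+\alpha x=y-Fx$, formula \eqref{g1} and (A2) give
\[
\ip{x-z}{d+\alpha x}_A+g_{z,c}(x,y)
=\ip{x-z}{Fz-Fx}_A+\ip{x}{y-c}_A\le\ip{Ax}{y-c}.
\]
By \eqref{proj} and the identity $y-c-d=F_\alpha x-c$,
\[
2\mu\ip{Ax}{y-c}\le-2\ip{d}{y-c}\le\|F_\alpha x-c\|^2-\|d\|^2 .
\]
These two lines prove \eqref{k1}. Now take $(z,c)=(\xd,F\xd)$. By \eqref{g2},
$g_{z,c}(x,y)=\ip{A\xd}{y-F\xd}\ge0$, as $y\in C$. By (A1),
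$\|F_\alpha x-F\xd\|^2\le K(1+\|x\|_A^2)$ for a suitable $K$. Together with
$2\ip{x-\xd}{x}_A=\|x-\xd\|_A^2+\|x\|_A^2-\|\xd\|_A^2$, this gives \eqref{k2}.
\end{proof}

A \emph{strong global solution} of \eqref{NN} is a locally absolutely
continuous function $x:[0,\infty)\to H$ that starts at $x_0$ and satisfies the
equation almost everywhere.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. Let $\alpha,\mu:[0,\infty)\to(0,\infty)$, with
$\alpha$ continuously differentiable and $\mu$ continuous, satisfy
\[
\lim_{t\to\infty}\alpha(t)=0,\quad
\lim_{t\to\infty}\alpha(t)\mu(t)=\infty,\quad
\lim_{t\to\infty}\frac{\dot\alpha(t)}{\alpha(t)}=0,\quad
\int_0^\infty\alpha(t)\,dt=\infty .
\]
Then every strong global solution of \eqref{NN} satisfies $\|x(t)-\xd\|\to0$
as $t\to\infty$.
\end{theorem}

\begin{proof}
Shifting the origin of time, we may assume that $\alpha\le1$ and
$\alpha\mu\ge K$ throughout. We apply Lemma \ref{key} along the trajectory,
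where $y(t)\in C$ and $d(t)=\dot x(t)$ almost everywhere, and we use the means
$M_t$ of Lemma \ref{mean}.

\emph{Step 1: the mean controls the error.} Let $V:=\|x-\xd\|_A^2$. By
\eqref{k2}, $\dot V+\alpha V\le\alpha b$, that is,
$\frac{d}{dt}(wV)\le\dot w\,b$. Integrating and using $V\ge0$, we obtain
\[
V(t)\le\frac{V(0)}{w(t)-1}+M_t[b].
\]
Since $\alpha\mu\ge K$, we have $b\le\|\xd\|_A^2+1$, so $x$ is bounded. The
last term of $b$ therefore tends to zero. Lemma \ref{mean}(a) and Jensen's
inequality give
\begin{equation}\label{err}
V(t)\le\|\xd\|_A^2-\|M_t[x]\|_A^2+o(1).
\end{equation}

\emph{Step 2: the mean asymptotically solves the problem.} The pair
$(M_t[x],M_t[y])$ lies in $H\times C$. It stays bounded as $t\to\infty$, by
Lemma \ref{mean}(b) and the relation $y=\dot x+F_\alpha x$. Fix
$(z,c)\in H\times C$, and let $r(t)$ be the right-hand side of \eqref{k1}. Then
$r(t)\to0$, because $x$ is bounded, $\alpha\to0$ and $\mu\to\infty$. As
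$g_{z,c}$ is affine, averaging \eqref{k1} yields
\[
2g_{z,c}\big(M_t[x],M_t[y]\big)
\le M_t[r]-M_t\Big[\frac{d}{dt}\|x-z\|_A^2\Big],
\]
and the right-hand side tends to zero by Lemma \ref{mean}. Lemma \ref{liminf},
applied along arbitrary sequences $t_n\to\infty$, shows that
$\liminf_{t\to\infty}\|M_t[x]\|_A\ge\|\xd\|_A$. By \eqref{err}, $V(t)\to0$.
\end{proof}

\begin{remark}\label{strength}
Theorem \ref{main} contains \cite[Theorem 3.2]{AHM}. That theorem has the same
conclusion and the same hypotheses, except that it also assumes $F$ to be
sequentially weak-to-weak continuous and $A(\Sol)$ to be convex, and it
requires $\dot\alpha/\alpha^2\to0$. Since $\alpha\to0$, the last condition
implies $\dot\alpha/\alpha\to0$. For example, $\alpha(t)=(1+t)^{-p}$ and
$\mu(t)=(1+t)^q$ are admissible here for $0<p\le1$ and $q>p$, whereas $p=1$ is
excluded in \cite{AHM}.
\end{remark}

\begin{remark}
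The derivative of $\alpha$ enters only through \eqref{parts}. Hence
$\dot\alpha/\alpha\to0$ can be replaced by the condition
$\int_0^\infty|\dot\alpha|<\infty$ of \cite{CPS}. Indeed, in that case
$M_t[|\dot\alpha|/\alpha]=(w(t)-1)^{-1}\int_0^tw|\dot\alpha|\to0$ by dominated
convergence.
\end{remark}

\section{Discretization of the neural network}

For positive numbers $\alpha_k,\mu_k,h_k$ and $x^0\in H$, consider the scheme
of \cite{AHM}:
\begin{equation}\label{Euler}
y^k=P(F_{\alpha_k}x^k-\mu_kAx^k),\qquad
x^{k+1}=x^k+h_k(y^k-F_{\alpha_k}x^k).
\end{equation}
The term $\|d\|^2/\mu$ in Lemma \ref{key}, which we have so far discarded,
absorbs the discretization error.

\begin{theorem}\label{disc}
Let Assumption \ref{ass} hold, and suppose that
\[
\alpha_k\to0,\quad\alpha_k\mu_k\to\infty,\quad\mu_kh_k\to0,\quad
\frac{|\alpha_k-\alpha_{k+1}|}{h_k\alpha_k}\to0,\quad
\sum_{k=0}^\infty h_k\alpha_k=\infty .
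\]
Then the iterates \eqref{Euler} satisfy $\|x^k-\xd\|\to0$.
\end{theorem}

\begin{proof}
We have $\mu_k\to\infty$ and $h_k\to0$. Dropping finitely many indices, we may
assume that $\alpha_k\le1$, $\alpha_k\mu_k\ge K$, $h_k<1$ and
$\|A\|\mu_kh_k\le1$ for all $k$. We use the notation of Lemma \ref{dmean} and
apply Lemma \ref{key} at $x^k$, where $d^k=Dx^k$. For every $z\in H$,
\begin{equation}\label{chain}
D\|x^k-z\|_A^2=2\ip{x^k-z}{d^k}_A+h_k\|d^k\|_A^2
\le2\ip{x^k-z}{d^k}_A+\frac{\|d^k\|^2}{\mu_k}.
\end{equation}

Let $V_k:=\|x^k-\xd\|_A^2$. By \eqref{k2} and \eqref{chain},
$V_{k+1}\le(1-\theta_k)V_k+\theta_kb_k$, that is,
$w_{k+1}V_{k+1}-w_kV_k\le(w_{k+1}-w_k)b_k$. Summation gives
$V_n\le V_0/(w_n-1)+M_n[b]$. As $b_k\le\|\xd\|_A^2+1$, the sequence $\{x^k\}$
is bounded. Lemma \ref{dmean}(a) and Jensen's inequality then give
\begin{equation}\label{derr}
V_n\le\|\xd\|_A^2-\|M_n[x]\|_A^2+o(1).
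\end{equation}

The pairs $(M_n[x],M_n[y])\in H\times C$ are bounded, by Lemma \ref{dmean}(b)
and $y^k=Dx^k+F_{\alpha_k}x^k$. For fixed $(z,c)\in H\times C$, the right-hand
side $r_k$ of \eqref{k1} tends to zero. By \eqref{k1}, \eqref{chain} and Lemma
\ref{dmean},
\[
2g_{z,c}\big(M_n[x],M_n[y]\big)\le M_n[r]-M_n\big[D\|x-z\|_A^2\big]\to0 .
\]
Lemma \ref{liminf} and \eqref{derr} now yield $V_n\to0$.
\end{proof}

\begin{remark}
Theorem \ref{disc} contains \cite[Theorem 4.1]{AHM}, which makes the additional
assumptions on $F$ and $\Sol$ listed in Remark \ref{strength} and requires
$|\alpha_k-\alpha_{k+1}|/(h_k\alpha_k^2)\to0$. For $\alpha_k=(k+1)^{-p}$,
$\mu_k=(k+1)^q$ and $h_k=(k+1)^{-r}$ with $0<p<q<r$, the range $p+r<1$ of
\cite{AHM} becomes $p+r\le1$.
\end{remark}

\section{Examples}

\begin{example}
Weak continuity of $F$ does not follow from Assumption \ref{ass}. Let
$H=\ell^2$ with its standard basis $\{e_n\}$, let $C$ be the closed unit ball,
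and take $A=I$, $F=P$. The projection is monotone and nonexpansive, and
$0\in\Sol$, so Theorems \ref{main} and \ref{disc} apply. However,
$e_1+e_n\rightharpoonup e_1$, while
$F(e_1+e_n)\rightharpoonup e_1/\sqrt2\ne Fe_1$.
\end{example}

\begin{example}\label{counter}
Self-adjointness of $A$ cannot be omitted. Let $J$ be the rotation of
$H=\mathbb R^2$ through $\pi/2$, and take
\[
C=\{0\},\qquad A=I+J,\qquad F=JA=J-I.
\]
Then $\ip{Ax}{x}=\|x\|^2$, $\ip{Ax}{Fx}=0$ and $\Sol=\{0\}$. Thus every
hypothesis on $(A,F,C)$, here and in \cite{AHM}, holds except
self-adjointness. The network is $\dot x=(1-\alpha)x-Jx$, and we find
\[
\|x(t)\|=\|x_0\|\exp\int_0^t(1-\alpha(s))\,ds,\qquad
\|x^{k+1}\|^2=\big[(1+h_k(1-\alpha_k))^2+h_k^2\big]\|x^k\|^2 .
\]
The exponential tends to infinity. The factor in brackets is always positive
and eventually exceeds $1$. So neither method converges to the solution from a
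nonzero starting point. This gives a negative answer to the question at the end
of \cite{AHM}, in the generality in which it is posed.
\end{example}

\section{Conclusions}

The strong convergence of the regularized neural network and of its Euler
scheme follows from the single inequality \eqref{k1}. Tested at $\xd$, it
bounds the error in terms of a weighted mean of the trajectory. Tested at
arbitrary points, it shows that the weak cluster points of this mean are
solutions. No regularized problem has to be solved or analysed.

\medskip
\noindent\textbf{Open question.} \emph{The operator $A$ in Example
\ref{counter} is not a gradient. Does the network converge when $A$ is the
Lipschitz continuous gradient of a strongly convex function that is not
quadratic?}

\begin{thebibliography}{9}

\bibitem{AH} Anh, P.K., Hai, T.N.: Regularized dynamics for monotone inverse
variational inequalities in Hilbert spaces. Optim. Eng. \textbf{25},
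2295--2313 (2024)

\bibitem{AHM} Anh, P.K., Hai, T.N., Manh, N.V.: Regularized neural network for
general variational inequalities involving monotone couples of operators in
Hilbert spaces. arXiv:2412.19054 (2024)

\bibitem{BB} Baillon, J.-B., Br\'ezis, H.: Une remarque sur le comportement
asymptotique des semigroupes non lin\'eaires. Houston J. Math. \textbf{2},
5--7 (1976)

\bibitem{BN} Bo\c t, R.I., Nguyen, D.-K.: Tikhonov regularization of monotone
operator flows not only ensures strong convergence of the trajectories but also
speeds up the vanishing of the residuals. J. Complexity \textbf{94}, 102029
(2026). Numbering as in arXiv:2406.00852

\bibitem{CPS} Cominetti, R., Peypouquet, J., Sorin, S.: Strong asymptotic
convergence of evolution equations governed by maximal monotone operators with
Tikhonov regularization. J. Differential Equations \textbf{245}, 3753--3763
(2008)

\bibitem{HD} He, S., Dong, Q.-L.: An existence-uniqueness theorem and
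alternating contraction projection methods for inverse variational
inequalities. J. Inequal. Appl. \textbf{2018}, 351 (2018)

\bibitem{Minty} Minty, G.J.: Monotone (nonlinear) operators in Hilbert space.
Duke Math. J. \textbf{29}, 341--346 (1962)

\bibitem{Noor} Noor, M.A.: General variational inequalities. Appl. Math. Lett.
\textbf{1}, 119--122 (1988)

\bibitem{PS} Peypouquet, J., Sorin, S.: Evolution equations for maximal
monotone operators: asymptotic analysis in continuous and discrete time.
J. Convex Anal. \textbf{17}, 1113--1163 (2010). Numbering as in arXiv:0905.1270

\end{thebibliography}

\end{document}
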